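# SELECTION-PROOF FUNCTIONALS IN HIGH-DIMENSIONAL REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask for which smooth functionals of a sparse regression vector one may omit the one-step correction and simply refit the selected model. We consider the Gaussian-error linear model with sub-Gaussian covariates and the logistic model with Gaussian covariates. The $p_n$ observed covariates come from a fixed infinite family with well-conditioned covariance $\Sigma$, and the sparsity is $o(\sqrt n/\log p_n)$. The oracle property is compatible with uniform root-$n$ consistency exactly when the least favorable direction is always supported on the active covariates. We solve this condition for three classes of connected precision graphs: those that no finite set of vertices disconnects, those containing induced combs with arbitrarily many teeth, and those of stationary fields on a lattice. A real-analytic functional satisfies the condition if and only if it is a function of the explained variance $\beta^T\Sigma\beta$, with one exception among the stationary designs. The exception is the first-order autoregression, for which we construct infinitely many other solutions.

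*Key words and phrases:* Explained variance, one-step regularized estimator, oracle property, post-selection inference, quasi-invariants.

## 1. Introduction

Many sparse regression procedures have the oracle property: at each fixed parameter, they behave as if the active covariates were known (Fan and Li (2001)). This property need not be uniform. Leeb and Pötscher (2005, 2008) show that sparse estimators have unbounded scaled risk, both for the coefficient vector and for every nonzero linear contrast. The usual remedy is to add a correction to the initial estimator (Zhang and Zhang (2014); van de Geer et al. (2014)).

Wang et al. (2024) extend this remedy to general smooth functionals through their one-step regularized estimator (OSRE). They compare it numerically with refitting the selected model. For the total effect $\sum_j\beta_j^2$, the refit in their Table 1 has between 0.4 and 0.7 times the standard error of the OSRE, and it undercovers only mildly. Once nonlinear functionals are admitted, it is natural to ask which of them need no correction at all.

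Some positive examples are known. Cai and Guo (2020) estimate the explained variance with a correction that vanishes at a least-squares refit. Qiu, Luedtke and Carone (2021) obtain efficient plug-in estimators from data-adaptive series when the gradient of the functional is a function of the regression function. Van der Laan et al. (2023) show that refitted estimators are regular for a projection of the target onto an oracle submodel, and typically superefficient for the target itself. To our knowledge, the functionals for which selection is harmless at every sparse parameter have not been determined.

We call such functionals *selection-proof*. Theorem 1 characterizes them by a boundary condition on the coordinate hyperplanes. Its proof combines a standard expansion with the contiguity argument of Leeb and Pötscher.

Our main contribution is the solution of this boundary problem for real-analytic functionals of infinitely many covariates. Theorem 2 treats a class of dense precision graphs and a class of sparse ones, with arbitrary edge weights. In both, only functions of the explained variance are selection-proof. Theorem 3 settles every well-conditioned stationary design with a connected precision graph. The same conclusion holds unless the correlation is $\rho^{|i-j|}$, and in that case it fails.

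The boundary problem has two relatives outside statistics. Polynomials whose normal derivatives vanish on given hyperplanes are called quasi-invariants, and are studied mainly for reflection arrangements (Chalykh and Veselov (1990); Etingof and Ginzburg (2002)). For autoregressive covariates, the problem resembles the search for a second Lagrangian of a given equation; see Fels (1996) for differential equations and Gubbiotti (2019) for difference equations. The last step of our stationary proof is in that spirit. Lagrangians there are local by assumption, whereas our functionals may couple arbitrarily distant covariates.

## 2. Method

### 2.1. Setup

Let $X=(X_j)_{j\in\mathcal I}$ be a countably infinite family of centered covariates with covariance operator $\Sigma$ on $\ell^2=\ell^2(\mathcal I)$. We observe $n$ independent copies of $Y$ and $(X_j)_{j\in\mathcal I_n}$, where $\mathcal I_n\uparrow\mathcal I$ and $p_n=|\mathcal I_n|\ge n$. Up to a term free of $\beta$, the log-likelihood is
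$$m(\beta)=YX^T\beta-\psi(X^T\beta).$$
Here $\psi(t)=t^2/2$ for the linear model with standard normal errors, and $\psi(t)=\log(1+e^t)$ for the logistic model. Write $\varepsilon=Y-\psi'(X^T\beta)$, let $\mathbb P_n$ be the empirical measure, and let $\mathbb G_n=\sqrt n(\mathbb P_n-P)$.

Fix $s_n\to\infty$ with $s_n\log p_n=o(\sqrt n)$. Let $\mathcal B_n$ consist of the vectors with at most $s_n$ nonzero entries, all in $\mathcal I_n$. A statement holds *uniformly* if it holds along every bounded sequence of true values $\beta_n\in\mathcal B_n$. No lower bound is placed on the nonzero coefficients.

The target is $F(\beta)$, for a fixed $F:\ell^2\to\mathbb R$. Let $\widehat\beta^{S}$ maximize $\mathbb P_nm$ over vectors supported in $S$. For a selected set $\widehat S\subset\mathcal I_n$, put $\widehat\beta=\widehat\beta^{\widehat S}$. We use the following conditions.

**A.1** For some $K$, we have $P\exp(X^Tw)\le\exp(K\|w\|^2)$ and $w^T\Sigma w\ge\|w\|^2/K$ for all finitely supported $w$. In the logistic model, $X$ is Gaussian.

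**A.2** $F$ is Fréchet differentiable, and $\nabla F$ is Lipschitz on bounded sets.

**A.3** Uniformly, $|\widehat S|=o_p(\sqrt n/\log p_n)$, the refit exists with probability tending to one, and $\|\widehat\beta-\beta_n\|=o_p(n^{-1/4})$.

**Remark 1.** The rate in A.3 is the one Wang et al. (2024) require of their initial estimator. The rule may depend on the data in any way and need not find the true support. Belloni and Chernozhukov (2013) give such bounds for least squares after the lasso.

### 2.2. Selection-proof functionals

By A.1, both $\Sigma$ and $\Omega=\Sigma^{-1}$ are bounded. Define
$$I(\beta)=P\{\psi''(X^T\beta)XX^T\},\qquad u(\beta)=I(\beta)^{-1}\nabla F(\beta),\qquad v(\beta)=u(\beta)^TI(\beta)u(\beta).$$
The least favorable direction of Wang et al. (2024) is $h^*=-X^Tu(\beta)$, and the influence function of their OSRE is $\varepsilon X^Tu(\beta)$.

Let $I_n$ be the empirical version of $I$. An analyst who ignores selection reports
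$$F(\widehat\beta)\pm z_{1-\alpha/2}\sqrt{\widehat v/n},\qquad 
\widehat v=\nabla F(\widehat\beta)_{\widehat S}^T\{I_n(\widehat\beta)_{\widehat S\widehat S}\}^{-1}\nabla F(\widehat\beta)_{\widehat S}.\tag{2.1}$$
An estimator $T_n$ has the *oracle property* if $T_n=F(\widehat\beta^{S})+o_p(n^{-1/2})$ at every fixed $\beta$ with finite support $S$. Any refit after consistent selection is an example.

**Definition.** $F$ is *selection-proof* if, for every finitely supported $\beta$ and every $j$,
$$\beta_j=0\quad\Longrightarrow\quad\{\Omega\nabla F(\beta)\}_j=0.\tag{2.2}$$

**Theorem 1.** *Assume Conditions* A.1 *and* A.2.

(a) *Selection rules satisfying* A.3 *exist. If $F$ is selection-proof, then for every such rule, uniformly,*
$$\sqrt n\{F(\widehat\beta)-F(\beta_n)\}=\mathbb G_n\{\varepsilon X^Tu(\beta_n)\}+o_p(1),\qquad\widehat v=v(\beta_n)+o_p(1).$$
*Moreover, $F(\widehat\beta)$ has the oracle property. The interval* (2.1) *has limiting coverage $1-\alpha$ along every bounded sequence $\beta_n\in\mathcal B_n$ with $\liminf v(\beta_n)>0$.*

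(b) *If $F$ is not selection-proof and $T_n$ is any estimator with the oracle property, then $\sqrt n|T_n-F(\beta_n)|\to\infty$ in probability along some bounded sequence $\beta_n\in\mathcal B_n$. This holds even if the law of $X$ is known.*

The proof is in Section S1. For a selection-proof functional, the refit thus has the same expansion as the OSRE, without any estimate of $h^*$.

### 2.3. Classification

Let $q(\beta)=\beta^T\Sigma\beta$ be the explained variance, that is, the variance of the linear predictor. Since $\Omega\nabla q=2\beta$, every differentiable $F$ that depends only on $q$ is selection-proof. We seek a converse.

The *precision graph* $\mathcal G$ joins distinct $i,j\in\mathcal I$ when $\Omega_{ij}\ne0$. A *comb* consists of a path, called the spine, and additional vertices, called teeth. Each tooth is joined to one interior vertex of the spine, and different teeth are joined to different vertices. Consider two conditions.

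**B.1** $\mathcal G$ is connected and remains so after the deletion of any finite set of vertices.

**B.2** $\mathcal G$ is connected and contains induced combs with arbitrarily many teeth.

We call $F$ *analytic* if, near each point of $\ell^2$, it is the sum of a uniformly convergent series of continuous homogeneous polynomials.

**Theorem 2.** *Let $\Sigma$ and $\Omega$ be bounded, and assume* B.1 *or* B.2. *An analytic functional is selection-proof if and only if it is a function of $q$.*

The proof is in Sections S2–S4. Under the assumptions of both theorems, a uniformly root-$n$ consistent estimator with the oracle property exists only for functions of the explained variance.

**Remark 2.** Condition B.1 holds when $\Omega$ has no zero entries. Condition B.2 holds for the nearest-neighbor graph of a lattice of dimension at least two. It also holds for every infinite, connected, locally finite graph with minimum degree at least three and no cycles of length three or four. To see this, take a long geodesic and attach a tooth at every fourth vertex.

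**Remark 3.** Both analyticity and infinite dimension are needed. Let $\beta^0\ne0$ have finite support, and let $\chi$ be a smooth bump with sufficiently small support around zero. Then $\chi\{q(\beta-\beta^0)\}$ is infinitely differentiable and selection-proof for every $\Sigma$. With only $p$ covariates, $\prod_{j\le p}\beta_j^2$ is selection-proof for every $\Sigma$.

**Remark 4.** The functional $q$ involves $\Sigma$. Replacing $\Sigma$ by the sample second-moment matrix adds $(X^T\beta)^2-q(\beta)$ to the influence function, as in Cai and Guo (2020). The variance in (2.1) must then be increased accordingly.

## 3. Examples

### 3.1. Example 1: Total effect and the norm of an additive component

For $F(\beta)=\sum_j\beta_j^2$, we have $\Omega\nabla F=2\Omega\beta$. Taking $\beta$ to be a coordinate vector shows that the total effect is selection-proof exactly when the covariates are uncorrelated. In that case, Theorem 1(a) justifies the naive interval even if selection misses many small coefficients. A single nonzero correlation puts us under Theorem 1(b).

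Next consider an additive model in which each component is a combination of a fixed number of centered basis functions satisfying A.1. Suppose that selection acts on whole components. The proof of Theorem 1 is unchanged if the support is replaced by the union of the active groups. We have $\int f_1^2=\beta_{(1)}^TW\beta_{(1)}$, where $W$ is positive definite and $\beta_{(1)}$ is the first group of coefficients. The criterion then says that $\Omega$ has no entries between this group and the others. Equivalently, the basis functions of the first covariate are uncorrelated with all the other basis functions.

### 3.2. Example 2: Stationary covariates

Let $\mathcal I=\mathbb Z^\nu$, and suppose that $\Sigma_{ij}$ depends only on $i-j$. The graph $\mathcal G$ is connected unless the covariates split into mutually uncorrelated subfamilies. We call the design AR(1) if $\nu=1$ and $\Sigma_{ij}\propto\rho^{|i-j|}$ with $0<|\rho|<1$.

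For the AR(1) design, put $\gamma=\Sigma\beta$ and $\kappa=\rho+1/\rho$. For each integer $r\ge1$, define
$$A_r(\beta)=\sum_{t\in\mathbb Z}\left\{\int_0^{\gamma_t}\!\!\int_0^{\gamma_{t+1}}(x^2+y^2-\kappa xy)^r\,dy\,dx-\frac{c_r\gamma_t^{2r+2}}{2r+2}\right\},\tag{3.1}$$
where $c_r=\int_0^\kappa(x^2+1-\kappa x)^r\,dx$. This is a continuous homogeneous polynomial of degree $2r+2$ on $\ell^2$.

**Theorem 3.** *Let the design be stationary on $\mathbb Z^\nu$, with $\Sigma$ and $\Omega$ bounded and $\mathcal G$ connected.*

(a) *If the design is not* AR(1), *an analytic functional is selection-proof if and only if it is a function of $q$.*

(b) *If the design is* AR(1), *every $A_r$ is selection-proof, and none is a function of $q$.*

The proof is in Section S5.

## 4. Conclusion

Uniformly valid inference by refitting alone is possible for some nonlinear functionals. For the designs in Theorems 2 and 3(a), the explained variance generates all the analytic examples. Every other analytic target satisfying A.2 forces a choice between the oracle property and uniform root-$n$ consistency.

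We have not classified the nonstationary designs that satisfy neither B.1 nor B.2. Our results also keep $F$ and $\Sigma$ fixed as $n$ grows, and they do not cover additive models with a growing number of basis functions.

## Supplementary Material

### S1. Proof of Theorem 1

Constants may depend on A.1, A.2 and the bound on $\|\beta_n\|$.

*Information.* In the linear model, $I(\beta)=\Sigma$. In the logistic model, $I(0)=\Sigma/4$. For $\beta\ne0$, split each $X^Tw$ into a multiple of $X^T\beta$ and an independent remainder. This gives
$$I(\beta)^{-1}=\mu_0^{-1}\Omega+(\mu_2^{-1}-\mu_0^{-1})\beta\beta^T/q,\qquad\mu_k=E\{\psi''(\sqrt q\,Z)Z^k\},$$
where $Z$ is standard normal. In both models, therefore, (2.2) is equivalent to $\operatorname{supp}u(\beta)\subset\operatorname{supp}\beta$. The operators $I$ and $I^{-1}$ are bounded on bounded sets, and $I$ is Lipschitz because $\psi'''$ is bounded. Hence $u$ is Lipschitz on bounded sets.

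*Empirical bounds.* Let $k_n\ge1$ satisfy $k_n\log p_n=o(\sqrt n)$, and put $\delta_n=(k_n\log p_n/n)^{1/2}$. With probability tending to one, all $k_n$-sparse unit vectors $w,w'$ supported in $\mathcal I_n$ satisfy
$$|\mathbb P_n\varepsilon X^Tw|\le C\delta_n,\quad|w^T\{I_n(\beta_n)-I(\beta_n)\}w'|\le C\delta_n,\quad\mathbb P_n|X^Tw|^3\le C.\tag{S.1}$$
For fixed $w,w'$, Bernstein's inequality bounds the failure probabilities of the first two inequalities by $2\exp(-C'k_n\log p_n)$. Here $C'$ can be made arbitrarily large by increasing $C$.

For the third, let $V=X^Tw$ and choose $c>0$ with $Ee^{cV^2}\le2$. Put $U=|V|^31\{|V|\le n^{1/4}\}$ and $t=cn^{-1/4}/2$. Then
$$Ee^{tU}\le1+tE(|V|^3e^{cV^2/2})\le e^{C_1t}.$$
It follows that $\mathbb P_n|V|^3\le2C_1$, except with probability $2ne^{-c\sqrt n}+e^{-C_1tn}$. Now take a $1/4$-net of the unit sphere on each support. A union bound over at most $(9p_n)^{2k_n}$ pairs, followed by the usual extension from a net, proves (S.1).

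*Existence of a rule.* Take $k_n=2s_n$. If $\Delta$ is $k_n$-sparse, is supported in $\mathcal I_n$ and has norm $r$, then (S.1) gives
$$\mathbb P_nm(\beta_n+\Delta)-\mathbb P_nm(\beta_n)\le C\delta_nr-cr^2+Cr^3.$$
This is negative at $r=C''\delta_n$ for a large constant $C''$. By concavity along rays, the left side is also negative for all larger $r$. Thus the maximum of $\mathbb P_nm$ over $\mathcal B_n$ is attained within $C''\delta_n$ of $\beta_n$. The maximizer is the refit on its own support, so it satisfies A.3.

*Expansion.* Suppose that $F$ is selection-proof and A.3 holds. Choose $k_n$ as above with $|\widehat S|+s_n\le k_n$ with probability tending to one. Put $\Delta=\widehat\beta-\beta_n$, $\widehat u=u(\widehat\beta)$ and $u=u(\beta_n)$. These vectors are all supported in $\widehat S\cup\operatorname{supp}\beta_n$, and $\widehat u$ is supported in $\widehat S$. The score equations of the refit, (S.1) and Hölder's inequality give
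$$0=\mathbb P_n\{Y-\psi'(X^T\widehat\beta)\}X^T\widehat u=\mathbb P_n\varepsilon X^T\widehat u-\widehat u^TI_n(\beta_n)\Delta+O_p(\|\Delta\|^2).$$
Replacing $\widehat u$ by $u$ and $I_n$ by $I$ costs $O_p(\delta_n\|\Delta\|+\|\Delta\|^2)=o_p(n^{-1/2})$. Also,
$$u^TI(\beta_n)\Delta=\nabla F(\beta_n)^T\Delta=F(\widehat\beta)-F(\beta_n)+O_p(\|\Delta\|^2).$$
This proves the expansion.

By (S.1), the $\widehat S\times\widehat S$ blocks of $I_n(\widehat\beta)$ and $I(\widehat\beta)$ differ by $o_p(1)$ in operator norm. Since $\nabla F(\widehat\beta)_{\widehat S}=I(\widehat\beta)_{\widehat S\widehat S}\widehat u_{\widehat S}$, we get $\widehat v=v(\widehat\beta)+o_p(1)=v(\beta_n)+o_p(1)$. Lyapunov's theorem gives the coverage statement.

*The oracle estimator.* Fix $\beta$ with finite support $S$. Let $u^S$ equal $I(\beta)_{SS}^{-1}\nabla F(\beta)_S$ on $S$ and zero elsewhere. Finite-dimensional likelihood theory shows that $F(\widehat\beta^S)$ has influence function $\varepsilon X^Tu^S$. If $F$ is selection-proof, then $u^S=u(\beta)$, which completes (a).

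Otherwise, there are $\beta$ and $j$ such that $\tau=\{I(\beta)u^S-\nabla F(\beta)\}_j\ne0$. The submodel $\beta_n=\beta+te_j/\sqrt n$ is locally asymptotically normal, with score $\varepsilon X_j$. By Le Cam's third lemma, along this submodel,
$$\sqrt n\{T_n-F(\beta_n)\}\rightsquigarrow N\{t\tau,(u^S)^TI(\beta)u^S\}.$$
Letting $t=t_n\to\infty$ sufficiently slowly proves (b). ∎

### S2. Algebraic preliminaries

Polynomials on $\ell^2$ are always assumed continuous. Let $D_i$ denote differentiation along $\Omega e_i$, so that $D_i\beta_j=\Omega_{ij}$ and $D_iq=2\beta_i$. Say that $F$ is *Neumann at $i$* if $D_iF=0$ on $\{\beta_i=0\}$. By continuity, selection-proof means Neumann at every $i$.

*Reduction to polynomials.* Each hyperplane $\{\beta_i=0\}$ is a cone, so the homogeneous Taylor terms of an analytic $F$ at zero inherit the Neumann property. Suppose that all these terms are functions of $q$. If $q(\beta)=q(\beta')$, then $t\mapsto F(t\beta)-F(t\beta')$ is analytic on $\mathbb R$ and vanishes near zero. It therefore vanishes at $t=1$. Hence it suffices to prove Theorems 2 and 3(a) for homogeneous polynomials.

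If a polynomial $Q$ vanishes on $\{\beta_i=0\}$, then
$$Q(\beta)=\beta_i\int_0^1\frac{\partial Q}{\partial\beta_i}(\beta-t\beta_ie_i)\,dt.\tag{S.2}$$
So a polynomial $F$ of degree at most $d$ that is Neumann at $i$ satisfies
$$D_iF=\beta_iF_i$$
for a polynomial $F_i$ of degree at most $d-2$. Call $F$ *radial on $T$* if it is Neumann on $T$ and $F_i$ is the same for all $i\in T$. If $F$ is radial on $\mathcal I$, then $\nabla F$ is a multiple of $\nabla q$ at each point, so $F$ is a function of $q$.

*Slices.* For finite $T$, the space $\ell^2$ is partitioned into the slices
$$\Big\{\beta^0+\sum_{i\in T}\gamma_i\Omega e_i:\gamma\in\mathbb R^T\Big\},\qquad\beta^0_T=0.$$
On a slice, $D_i=\partial/\partial\gamma_i$ and $\beta_T=\Omega_{TT}\gamma$. Give the slice the inner product $\Omega_{TT}$, with squared norm $q_T$. If $z_i$ is its $i$th coordinate vector, then $\beta_i=\langle z_i,\gamma\rangle$, and $D_i$ differentiates along $z_i$.

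*Second derivatives.* If $F$ is Neumann at distinct $i$ and $j$, then
$$D_iD_jF=\Omega_{ij}F_i+\beta_iD_jF_i=\Omega_{ij}F_j+\beta_jD_iF_j.\tag{S.3}$$
We use three consequences.

**(P1)** If $i,j$ are not adjacent, then $F_i$ is Neumann at $j$. Writing $F_{ij}=(F_i)_j$, we have $F_{ij}=F_{ji}$ and $D_iD_jF=\beta_i\beta_jF_{ij}$.

**(P2)** If $i,j$ are adjacent, then $M_{ij}=D_iD_jF/\Omega_{ij}$ equals $F_i$ on $\{\beta_i=0\}$.

**(P3)** If $i,j\in T$ are adjacent and $M_{ij}$ equals a constant $c$ on a slice of $T$, then $F_i=F_j=c$ on that slice.

For (P3), note that $D_iF-c\beta_i$ is constant along $z_j$ and vanishes on $\{\beta_i=0\}$. Every line in the direction $z_j$ meets that hyperplane.

**Lemma 1.** *Let the polynomial $F$ be Neumann on a connected set $T$. If $F_i=F_j$ for one pair of distinct vertices of $T$, then $F$ is radial on $T$.*

*Proof.* By connectivity, it suffices to show $F_k=F_i$ whenever $k\in T\setminus\{i,j\}$ is adjacent to $i$ or $j$. Work on a slice of $\{i,j,k\}$. Write its points as $(y,t)$, where $y$ lies in the plane spanned by $z_i,z_j$ and $t$ is the orthogonal coordinate.

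The vector field $\beta_iD_j-\beta_jD_i$ generates the rotations of this plane and annihilates $F$. Hence $F=\Phi(|y|^2,t)$ for a polynomial $\Phi$, whose partial derivatives we denote by $\Phi_1,\Phi_2$. Write $z_k=(z,c)$. Adjacency gives $z\ne0$, and linear independence gives $c\ne0$. On the plane $\langle z,y\rangle+ct=0$,
$$0=D_kF=2\Phi_1\langle z,y\rangle+c\Phi_2=c(\Phi_2-2t\Phi_1).$$
The pairs $(|y|^2,t)$ arising from this plane fill a set with nonempty interior. Thus $\Phi_2=2t\Phi_1$ identically. The gradient of $F$ on the slice is therefore $2\Phi_1$ times the position vector, and $F_i=F_j=F_k=2\Phi_1$. ∎

Call a finite connected set $T$ with at least two vertices *$d$-rigid* if every polynomial of degree at most $d$ that is Neumann on $T$ is radial on $T$. Every edge is $d$-rigid for $d\le2$, since the $F_i$ in (S.3) are then constants. By Lemma 1, finite connected supersets of a $d$-rigid set are $d$-rigid. The same lemma shows that **if $\mathcal G$ is connected and contains a $d$-rigid set for every $d$, then all selection-proof polynomials are functions of $q$.**

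The next lemma removes interactions between distant covariates.

**Lemma 2.** *Let $B$ be finite with $|B|\ge2$. Let the polynomials $F$ and $H$ be Neumann on $B$ and radial on $B$, respectively. Suppose that $F_{ij}=H$ for a family of nonadjacent pairs in $B$. On each slice of $B$, there is a polynomial $\phi$ such that $\widetilde F=F-\phi(q_B)$ satisfies $D_iD_j\widetilde F=0$ for all these pairs. Moreover, $\widetilde F$ is Neumann on $B$, and $\widetilde F_i-\widetilde F_j=F_i-F_j$ for all $i,j\in B$.*

*Proof.* On the slice, $H$ is constant on spheres, so $H=h(q_B)$ for a polynomial $h$. Choose $\phi$ with $4\phi''=h$. Then $D_i\phi(q_B)=2\beta_i\phi'(q_B)$, and $D_iD_j\phi(q_B)=\beta_i\beta_jH$ for nonadjacent $i,j$. Apply (P1). ∎

### S3. Proof of Theorem 2 under B.1

Let $F$ be selection-proof and homogeneous of degree $d$. We use induction on $d$, the case $d\le2$ being settled above. By (S.2), the $F_i$ and their derivatives are bounded on bounded sets, uniformly in $i$.

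Let $\beta$ have finite support. By (P2) and B.1, $F_i(\beta)$ has a common value $G(\beta)$ for all $i$ outside the support. Hence $F_i\to G$ on a dense subspace as $i$ leaves every finite set. By polarization and the uniform bound, the associated multilinear forms converge pointwise on $\ell^2$ to a bounded form. Thus $G$ extends to a homogeneous polynomial of degree $d-2$, and $D_jF_i\to D_jG$ pointwise.

By continuity, $F_i=G$ on $\{\beta_i=0\}$. By (S.2), $F_i=G+\beta_iR_i$, with $R_i$ bounded on bounded sets uniformly in $i$. Restricting (S.3) to $\{\beta_j=0\}$ and canceling $\beta_i$ gives
$$D_jF_i=-\Omega_{ij}R_i\quad\text{on }\{\beta_j=0\},\qquad i\ne j.$$
The $j$th column of $\Omega$ is square summable. Taking the limit in $i$ therefore shows that $G$ is selection-proof. By induction, $G=0$ if $d$ is odd, and $G=cq^{(d-2)/2}$ if $d$ is even. In the even case, subtract $cq^{d/2}/d$ from $F$. We may then assume that $G=0$.

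Suppose that some $F_i$ is nonzero. Write $F_i=\beta_i^rQ$, where $r\ge1$ and $Q$ does not vanish identically on $\{\beta_i=0\}$. For $j\ne i$, equation (S.3) now gives
$$(r+1)\Omega_{ij}Q+\beta_iD_jQ=0\quad\text{on }\{\beta_j=0\}.$$
So $Q$ vanishes on $\{\beta_i=\beta_j=0\}$ for every neighbor $j$ of $i$. Under B.1, there are infinitely many such neighbors. Hence $Q$ vanishes at every finitely supported point of $\{\beta_i=0\}$, and by continuity on the whole hyperplane. This is a contradiction. All $F_i$ therefore vanish, and $F=0$. ∎

### S4. Proof of Theorem 2 under B.2

We show by induction that, for each $d$, every induced comb with sufficiently many teeth is $d$-rigid. Suppose that $N\ge2$ teeth suffice for degree $d-2$. An induced comb $J$ with sufficiently many teeth contains three disjoint subcombs $J_-,B,J_+$, in this order along the spine, each with $N$ teeth and with no edges between them. Choose spine vertices $a\in J_-$ and $b\in J_+$.

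Let $F$ have degree at most $d$ and be Neumann on $J$. Write $N[j]$ for the set consisting of $j$ and its neighbors.

*Step 1: Localization.* By (P1), $H=F_{ab}$ is Neumann on $B$. It is therefore radial on $B$, by induction. We claim that $F_{ij}=H$ for all distinct nonadjacent $i,j\in B$.

Give each tooth the position of its spine vertex, and let $i$ lie to the left of $j$. The path in $J$ from $i$ to $a$ avoids $N[j]$, unless $j$ is on the spine and $i$ is the tooth at the preceding position. In that case, the path from $j$ to $b$ avoids $N[i]$. By symmetry, we may assume the first alternative.

The polynomial $F_j$ has degree at most $d-2$. It is Neumann on the union of $J_-$ and the path from $i$ to $a$, and this union is $(d-2)$-rigid. Hence $F_{ji}=F_{ja}$. Likewise, $F_a$ is radial on the union of $B$ and the spine from $B$ to $b$, so $F_{aj}=F_{ab}$. This proves the claim.

Fix a slice of $B$. By Lemma 2, we may replace $F$ there by $\widetilde F$ and assume that $D_iD_jF=0$ for all distinct nonadjacent $i,j\in B$.

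*Step 2: Two branch points.* Since $B$ has no triangles, $M_{ij}$ depends only on $(\gamma_i,\gamma_j)$. Let $t$ be a vertex with three neighbors $j,j',j''$ in $B$. By (P2),
$$M_{tj}(\gamma_t,\gamma_j)=M_{tj'}(\gamma_t,\gamma_{j'})\quad\text{on }\{\beta_t=0\}.$$
The equation $\beta_t=0$ can always be solved for $\gamma_{j''}$, so the displayed equality is an identity. Thus $M_{tj}$ depends only on $\gamma_t$, for each neighbor $j$.

Let $t_0,\ldots,t_r$ be the part of the spine between two such vertices. Given any $\gamma_{t_0}$ and $\gamma_{t_r}$, we can choose the intermediate coordinates so that $\beta_{t_1}=\cdots=\beta_{t_{r-1}}=0$, because principal submatrices of $\Omega$ are invertible. At this point, (P2) gives $M_{t_0t_1}=M_{t_{r-1}t_r}$. A function of $\gamma_{t_0}$ therefore equals a function of $\gamma_{t_r}$, and both are constant.

By (P3), $F_{t_0}=F_{t_1}$ on the slice. The modification in Lemma 2 preserves this difference, and the slice was arbitrary. Lemma 1 now shows that $J$ is $d$-rigid. ∎

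### S5. Proof of Theorem 3

**Part (a).** Write $\Omega_{ij}=\omega_{i-j}$, where $\omega_{-l}=\omega_l$, and let $\Lambda=\{l\ne0:\omega_l\ne0\}$. Connectivity means that $\Lambda$ generates $\mathbb Z^\nu$.

Suppose first that $\Lambda$ is infinite. Given two vertices outside a finite set, translate a path between them by some $l\in\Lambda$ so that it avoids the set. The endpoints of the translate are adjacent to the original vertices. Thus B.1 holds, and Theorem 2 applies.

If $\Lambda$ has only two elements, then $\nu=1$ and $\Lambda=\{\pm1\}$. The spectral density is then proportional to $(\omega_0+2\omega_1\cos\xi)^{-1}$, so the design is AR(1).

In the remaining case, $\Lambda$ is finite and has at least two positive elements in the lexicographic order. Let $k$ be the largest, and let $l$ be another, so that $0<l<k$. The first coordinate of $k$ is positive. Each half-space $\{t>t_0\}$ is connected, because any path between two of its points can be moved into it by a large multiple of $k$, and the endpoints can be reached by steps of size $k$. The same holds for $\{t<t_0\}$.

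We construct a $d$-rigid set by induction. Let $T$ be $(d-2)$-rigid. Its translates are also $(d-2)$-rigid.

*Step 1: Localization.* Choose a finite connected set $B$ containing $T$, $N[-k]$, $N[0]$ and $N[k]$. Choose $a<\min B-k$ and $b>\max B+k$. There is a finite connected set $J$ containing the following sets:

- for each $i,j\in B$ with $j>i+k$, a connected subset of $\{t<j-k\}$ that contains $i$, $a$ and a translate of $T$;
- a connected subset of $\{t>a+k\}$ that contains $B$ and $b$.

Let $F$ have degree at most $d$ and be Neumann on $J$. By (P1) and induction, $F_j$ is radial on the corresponding sets of the first kind, and $F_a$ is radial on the second set. Hence
$$F_{ij}=F_{aj}=F_{ab}\qquad(i,j\in B,\ j>i+k).$$
Also, $F_{ab}$ is Neumann on $B$, and thus radial on $B$. Fix a slice of $B$. By Lemma 2, we may assume on it that $D_iD_jF=0$ whenever $j>i+k$. Then $M_{t,t+k}$ depends only on the coordinates with indices from $t$ to $t+k$.

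*Step 2: Reduction to one linear form.* For $t\in\{-k,0,k\}$, write
$$\beta_t=x_t+\omega_0\gamma_t+y_t,\qquad x_t=\sum_{j>0}\omega_j\gamma_{t-j},\qquad y_t=\sum_{j>0}\omega_j\gamma_{t+j}.$$
By (P2), $M_{t-k,t}=M_{t,t+k}$ on $\{\beta_t=0\}$. The left side involves only indices at most $t$, and the right side only indices at least $t$. Given $\gamma_t$, all configurations above $t$ with the same $y_t$ can be matched with a single configuration below $t$ to make $\beta_t=0$. Therefore $M_{t,t+k}$ is a function of $(\gamma_t,y_t)$. Similarly, $M_{t-k,t}$ is a function of $(\gamma_t,x_t)$.

The differential of $M_{0,k}$ thus lies everywhere in
$$\mathcal U=\operatorname{span}(\gamma_0,y_0)\cap\operatorname{span}(\gamma_k,x_k),$$
and that of $M_{-k,0}$ lies in the translate of $\mathcal U$ by $-k$. Because $\omega_l\ne0$, the form $\gamma_k$ is not in the first span. Hence $\dim\mathcal U\le1$.

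*Step 3: Positivity.* Suppose that $M_{0,k}$ is not constant. Then $\mathcal U$ is spanned by a nonzero form $w=\sum_{0\le t\le k}w_t\gamma_t$. With $w^-=\sum_tw_t\gamma_{t-k}$, we have $M_{0,k}=\chi(w)$ and $M_{-k,0}=\chi^-(w^-)$, for polynomials $\chi$ and $\chi^-$. These two functions agree on $\{\beta_0=0\}$.

The form $w$ takes all real values on that hyperplane, because $\beta_0$ involves $\gamma_{-k}$ and $w$ does not. Differentiating along the hyperplane at a point where $\chi'(w)\ne0$ gives constants $c,c'$ such that
$$w-cw^-=c'\beta_0.\tag{S.4}$$
Here $c'\ne0$, since $w$ and $w^-$ are linearly independent. For $0<t<k$, comparing the coefficients of $\gamma_t$ and $\gamma_{t-k}$ yields $\omega_{k-t}=-c\,\omega_t$. Applying this at $t=l$ and at $t=k-l$ gives $\omega_l=c^2\omega_l$, so $c=\pm1$.

Choose $\xi\in\mathbb R^\nu$ with $e^{-\mathrm i\langle k,\xi\rangle}=c$, and substitute $\gamma_t=e^{\mathrm i\langle t,\xi\rangle}$ in (S.4). The left side vanishes, so $\sum_t\omega_te^{\mathrm i\langle t,\xi\rangle}=0$. This trigonometric polynomial is the Fourier symbol of $\Omega$, which is bounded away from zero. We have a contradiction.

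Thus $M_{0,k}$ is constant on the slice. By (P3) and Lemma 2, the original polynomial satisfies $F_0=F_k$ on every slice. Lemma 1 shows that $J$ is $d$-rigid, which completes the induction.

**Part (b).** In the coordinates $\gamma=\Sigma\beta$, we have $D_t=\partial/\partial\gamma_t$, and $\beta_t$ is a nonzero multiple of $\kappa\gamma_t-\gamma_{t-1}-\gamma_{t+1}$. Put $L(x)=(x^2+\gamma_t^2-\kappa x\gamma_t)^r$. From (3.1),
$$D_tA_r=\int_0^{\gamma_{t-1}}L(x)\,dx+\int_0^{\gamma_{t+1}}L(x)\,dx-c_r\gamma_t^{2r+1}.$$
Note that $L(\kappa\gamma_t-x)=L(x)$. When $\beta_t=0$, the two integrals therefore add up to
$$\int_0^{\kappa\gamma_t}L(x)\,dx=c_r\gamma_t^{2r+1}.$$
So $A_r$ is selection-proof.

If $A_r$ were a function of $q$, homogeneity would give $A_r=cq^{r+1}$. But $D_0D_2A_r=0$, whereas $D_0D_2q^{r+1}=4r(r+1)\beta_0\beta_2q^{r-1}$. This forces $c=0$, which contradicts $D_0D_1A_r=(\gamma_0^2+\gamma_1^2-\kappa\gamma_0\gamma_1)^r$. ∎

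## References

Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. *Bernoulli* **19**, 521–547.

Cai, T. T. and Guo, Z. (2020). Semisupervised inference for explained variance in high dimensional linear regression and its applications. *Journal of the Royal Statistical Society, Series B* **82**, 391–419.

Chalykh, O. A. and Veselov, A. P. (1990). Commutative rings of partial differential operators and Lie algebras. *Communications in Mathematical Physics* **126**, 597–611.

Etingof, P. and Ginzburg, V. (2002). On $m$-quasi-invariants of a Coxeter group. *Moscow Mathematical Journal* **2**, 555–566.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* **96**, 1348–1360.

Fels, M. E. (1996). The inverse problem of the calculus of variations for scalar fourth-order ordinary differential equations. *Transactions of the American Mathematical Society* **348**, 5007–5029.

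Gubbiotti, G. (2019). On the inverse problem of the discrete calculus of variations. *Journal of Physics A* **52**, 305203.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: Facts and fiction. *Econometric Theory* **21**, 21–59.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics* **142**, 201–211.

Qiu, H., Luedtke, A. and Carone, M. (2021). Universal sieve-based strategies for efficient estimation using machine learning tools. *Bernoulli* **27**, 2300–2336.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics* **42**, 1166–1202.

van der Laan, L., Carone, M., Luedtke, A. and van der Laan, M. (2023). Adaptive debiased machine learning using data-driven model selection techniques. *arXiv:2307.12544*.

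Wang, Y., Zeng, D., Wang, Y. and Tong, X. (2024). One-step regularized estimator for high-dimensional regression models. *Statistica Sinica* **34**, 2089–2113.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B* **76**, 217–242.
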